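# Online Kernel Logistic Regression with a Sharp Sparsity Bound for Large Loss Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many support vectors an online kernel learner must use, over its whole run, to keep its logit loss within a factor $\rho$ of the loss $L_*$ of the best classifier of norm at most $R$. Zhang et al. (2013) obtain a constant factor with about $R^2+L_*$ support vectors, and show on an example that this is optimal up to $poly(\ln T)$. We consider sequences fixed in advance, and learners that are told neither $L_*$ nor the horizon. For a constant factor, large $R$ and $L_*\ge R^2$, the optimal worst-case order is $R^2\ln(eL_*/R^2)$. For large factors we find the exact leading term. Suppose that the loss must be at most $\rho\max\{L_*,L_0\}$ with probability tending to one, where $1\ll\ln\rho\ll R$ and $\rho L_0\ln\rho\gg R^2$. For $L_*\ge L_0\ge1$, the optimal worst-case number of support vectors is then

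$$(1+o(1))\,\frac{R^2}{\ln^2\rho}\;U\!\left(\frac{\ln(L_*/L_0)}{\ln\rho}\right),$$

where $U$ is the renewal function of the Beta$(1,2)$ distribution. It equals $e^y(\cos y+\sin y)$ on $[0,1]$ and grows like $3y$. The factor $U$ disappears if only the size of each intermediate classifier is counted. The upper bounds hold for every kernel bounded by one, and the lower bounds for the linear kernel in unbounded dimension.

## 1. Introduction

An online kernel learner reads examples $(\mathbf x_t,y_t)$, $t=1,\ldots,T$, and produces classifiers $f_1,\ldots,f_T$. The usual final output is their average, whose expansion involves every support vector used at any time. Zhang et al. (2013) therefore proposed to bound this total number, rather than the size of each $f_t$.

Their algorithm, OSKL, keeps an example with probability $|\ell'|/G$, where $\ell'$ is the derivative of the loss. Let $L_*$ be the least cumulative loss in the ball of radius $R$. Up to $\ln\ln T$ factors, OSKL has loss $O(L_*+GR^2)$ and uses $O(R^2+L_*/G)$ support vectors. Their evidence for optimality is a sequence with $L_*=O(n)$ on which both bounds are $O(n\ln^2T)$, while $n$ support vectors are necessary.

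This leaves two questions. Where between $n$ and $n\ln^2T$ does the worst case lie? And how must the number of support vectors grow with $L_*$ when the learner cannot be tuned to $L_*$ in advance?

We answer both for the logit loss, for sequences fixed in advance, and in the worst case over kernels. The learner is not told $L_*$ or $T$. It must have loss at most $\rho\max\{L_*,L_0\}$ with high probability, where $L_0\ge1$ is a given floor.

- For a constant ratio, large $R$ and $L_*\ge L_0=\Theta(R^2)$, the optimal number of support vectors is $\Theta(R^2\ln(eL_*/L_0))$. The linear dependence on $L_*$ can be made logarithmic, but it cannot be removed.
- When $1\ll\ln\rho\ll R$ and $\rho L_0\ln\rho\gg R^2$, we determine the optimal number up to a factor $1+o(1)$, for all $L_*\ge L_0$ at once. It starts at $R^2/\ln^2\rho$ and is asymptotic to $3R^2\ln(L_*/L_0)/\ln^3\rho$ for large $L_*$. If $\rho L_0\ln\rho$ is below a constant multiple of $R^2$, no learner meets the requirement.
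- In the same regime, a learner that deletes support vectors needs to hold only $(1+o(1))R^2/\ln^2\rho$ at a time, whatever $L_*$ is. Zhang et al. observed that budget learners use many more support vectors in total than their budget. We show that this gap is unavoidable and find its size.

For $R^2=n\ln^2T$ and $L_*=n$, the worst-case number needed for loss $n\ln^2T$ is $(\frac14+o(1))\,n(\ln T/\ln\ln T)^2$. So the bound $n\ln^2T$ can be improved by a factor of order $(\ln\ln T)^2$, and no more.

Our algorithm samples by the derivative, as OSKL does, but uses the samples only to enlarge a subspace. Every example then takes a gradient step inside that subspace. If the learner loses $e^v$ times as much as the best classifier over some period, a typical sample from that period accounts for about $v^2$ of the best classifier's squared norm. This allows an exact optimization of the sampling schedule.

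## 2. Related Work

**Sparse Kernel Learning in Batch Setting.** Cotter et al. (2013) show that order $R^2$ support vectors are necessary and sufficient for the classification error to match the hinge loss of a classifier of norm $R$. For the exponential loss, Mukherjee et al. (2013) bound the edge of AdaBoost from below using the logarithm of a loss ratio. Our Lemma 1 is an online relative of that observation. Refitting over all selected elements is familiar from fully corrective greedy methods (Shalev-Shwartz et al., 2010).

**Online Kernel Learning on a Budget.** Projecting an update onto the span of the stored examples is the idea of the Projectron (Orabona et al., 2008). Lower bounds from orthogonal instances appear in Dekel et al. (2008). The closest work after Zhang et al. (2013) is that of Li & Liao (2024). For the same class of losses, a constant radius and a buffer of size $b$, they prove regret $\tilde O(L_*/\sqrt b+\sqrt b)$ and a lower bound $\Omega(RL_*/\sqrt b)$. These bounds concern the buffer size. They do not determine the total number of support vectors, or the loss ratio when $b\ll R^2$.

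**Irrevocable Selection in Other Problems.** Sampling in proportion to the current cost goes back to online facility location (Meyerson, 2001). A geometrically decreasing sampling rate is used in online $k$-means (Liberty et al., 2016), where a logarithmic number of centers can be necessary (Moshkovitz, 2021). For finitely many experts, a recent preprint (*A Few Experts Suffice*, 2026) obtains $\tilde O(\sqrt T)$ regret with polylogarithmically many distinct experts. We know of no earlier appearance of the renewal schedule or of the resulting sharp bound.

## 3. Online Sparse Kernel Learning by Sampling a Subspace

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Let $\mathcal B$ be the ball of radius $R$ in its reproducing kernel Hilbert space, and $\pi_{\mathcal B}$ the projection onto $\mathcal B$. The loss $\ell(y,z)$ is nonnegative, and convex and differentiable in $z\in\mathbb R$. We use the two assumptions of Zhang et al., with the constants scaled to one:

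$$\mathbf{A1}\quad|\ell'(y,z)|\le1,\qquad\qquad\mathbf{A2}\quad|\ell'(y,z)|\le\ell(y,z).$$

The upper bounds hold for all such kernels and losses. The lower bounds are for the *linear logit problem*, which has the linear kernel on the unit ball of $\ell_2$ and the loss $\ln(1+e^{-yz})$.

The sequence of examples is fixed in advance. A learner may be randomized and is not told $T$. Before round $t$ it chooses $f_t$ as a linear combination of functions $\kappa(\mathbf x,\cdot)$ over some previously seen instances $\mathbf x$, called the support vectors of $f_t$. It need not keep $f_t$ in $\mathcal B$. Let $B_T$ be the number of distinct instances that are ever support vectors, and put

$$\Lambda_T=\sum_{t=1}^T\ell(y_t,f_t(\mathbf x_t)),\qquad L_*=\min_{f\in\mathcal B}\sum_{t=1}^T\ell(y_t,f(\mathbf x_t)).$$

Algorithm 1 divides time into blocks. Block $j$ is *complete* once its derivatives sum, in absolute value, to at least $M_j=Me^j$. About $K_j$ examples are sampled in it.

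---

**Algorithm 1** Gradient descent in a sampled subspace

**Input:** radius $R$, step size $\eta$, block size $M$, and numbers $K_0,K_1,\ldots\in(0,M]$

1. Set $f_1=0$, $S=\emptyset$, $j=0$, $A=0$.
2. **for** $t=1,2,\ldots$ **do**
3. &emsp;Receive $(\mathbf x_t,y_t)$. Set $\ell'_t=\ell'(y_t,f_t(\mathbf x_t))$ and $a_t=|\ell'_t|$.
4. &emsp;Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{\kappa(\mathbf x,\cdot):\mathbf x\in S\}$.
5. &emsp;Set $f_{t+1}=\pi_{\mathcal B}[f_t-\eta\ell'_tP_t\kappa(\mathbf x_t,\cdot)]$.
6. &emsp;Draw $Z_t\in\{0,1\}$ with mean $p_t=a_tK_j/M_j$. If $Z_t=1$, add $\mathbf x_t$ to $S$.
7. &emsp;Add $a_t$ to $A$. If $A\ge M_j$, increase $j$ by one and reset $A=0$.
8. **end for**

---

Since $\pi_{\mathcal B}$ only rescales, $f_t$ lies in the range of $P_t$, and $B_T\le\sum_tZ_t$. A round takes $O(|S|)$ kernel evaluations and $O(|S|^2)$ arithmetic operations.

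A constant schedule already gives a loss bound of the form proved for OSKL, with a logarithmic number of support vectors.

**Theorem 1.** *Let $\gamma,\delta\in(0,1)$ satisfy $\gamma\ln(1/\delta)<R$. Run Algorithm 1 with $\eta=\gamma/2$ and $K_j=M=24R^2/\gamma^2$. With probability at least $1-2\delta$,*

$$\Lambda_T\le\frac{L_*+8R^2/\gamma}{1-\gamma},\qquad B_T\le2M\left(2+\ln\Big(1+\frac{\Lambda_T}{M}\Big)\right)+4+2\ln\frac1\delta.$$

For the sharp results, fix $\rho>1$ and $L_0\ge1$. We say that a run *succeeds* if

$$\Lambda_T\le\rho\max\{L_*,L_0\}.$$

Let $\xi_1,\xi_2,\ldots$ be independent, with $\Pr(\xi_i>s)=(1-s)^2$ for $s\in[0,1]$. Their renewal function is

$$U(y)=\sum_{k\ge0}\Pr(\xi_1+\cdots+\xi_k\le y),\qquad y\ge0.$$

For an integer $m\ge1$, let $u_j$ be the probability that the walk starting at $0$ with steps $\lceil m\xi_i\rceil$ visits $j$. Thus $u_0=1$, and $u_j=0$ for $j<0$. Put $U_m(J)=\sum_{j\le J}u_j$. Conditioning on the last visited point not exceeding $j$ gives

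$$\sum_{i=0}^{m-1}(m-i)^2u_{j-i}=m^2\qquad\text{for all }j\ge0.\tag{1}$$

Both the upper and the lower bound rest on this identity.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and an integer $m\ge1$ satisfy*

$$9m^2e^{(1+\varepsilon)m}\le\rho,\qquad\varepsilon^2m\rho L_0\ge8R^2,\qquad2m\ln(1/\delta)<\varepsilon^2R.$$

*Run Algorithm 1 with $\eta=\varepsilon m$, $M=\rho L_0/(2m)$ and $K_j=Ku_j$, where $K=(1+\varepsilon)^2R^2/m^2$. Let $L=\max\{L_*,L_0\}$. With probability at least $1-2\delta$, the run succeeds and*

$$B_T\le(1+\varepsilon)^4\frac{R^2}{m^2}\,U\!\left(\frac{\ln(L/L_0)}m\right)+4.$$

**Theorem 3.** *Consider the linear logit problem. Let $\varepsilon\in(0,1)$ and an integer $m\ge1$ satisfy*

$$6(m+2)\rho\le\varepsilon e^m,\qquad m<R\le m\sqrt{\rho L_0}.$$

*For every $L\ge L_0$ there is a sequence with $L_*\le L$ and with*

$$N=\left\lfloor\Big(\frac{R^2}{m^2}-1\Big)\,U_m\big(\lfloor\ln(L/L_0)\rfloor\big)\right\rfloor$$

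*distinct instances, such that the following holds. Any learner that succeeds with probability at least $1-\delta$ on every sequence has $\mathrm E[B_T]\ge(1-\delta)(1-\varepsilon)N$ on this one.*

**Remark 1.** Fix $\rho$, take $L_0=R^2$ and $\delta=\varepsilon=1/2$, and let $R$ be large. Then $m$ can be taken constant, and Lemma 3 below gives $U_m(J)\ge1+J/m$. So any guarantee $\Lambda_T=O(L_*+R^2)$ forces $\Omega(R^2\ln(eL/R^2))$ support vectors on some sequence with $L_*\le L$, for every $L\ge R^2$. Theorem 1 therefore has the optimal order for each fixed $\gamma$. We make no claim about its dependence on $\gamma$ as $\gamma\to0$.

For large $\rho$, the values of $m$ in Theorems 2 and 3 can both be taken close to $\ln\rho$, and the bounds meet.

**Theorem 4.** *Write $\mu=\ln\rho$, and let the parameters vary so that*

$$\mu\to\infty,\qquad R/\mu\to\infty,\qquad\mu\rho L_0/R^2\to\infty.\tag{2}$$

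*For $L\ge L_0$ define*

$$B^*(L)=\frac{R^2}{\mu^2}\,U\!\left(\frac{\ln(L/L_0)}{\mu}\right).$$

*The following hold, with all $o(1)$ terms uniform in $L$ and in the sequence.*

*(a) Algorithm 1, with inputs depending only on $R,\rho,L_0$, succeeds and has $B_T\le(1+o(1))B^*(\max\{L_*,L_0\})$ with probability $1-o(1)$.*

*(b) In the linear logit problem, suppose that a learner succeeds with probability $1-o(1)$ on every sequence. Then for each $L\ge L_0$ there is a sequence with $L_*\le L$ on which $B_T\ge(1-o(1))B^*(L)$ with probability $1-o(1)$.*

*(c) There is a learner that succeeds with probability $1-o(1)$ on every sequence, and whose classifiers each have at most $(1+o(1))R^2/\mu^2$ support vectors. In the linear logit problem, the leading constant $1$ cannot be reduced.*

Up to a constant, the last condition in (2) excludes only requirements that cannot be met.

**Theorem 5.** *In the linear logit problem, suppose that $\rho\ge4$ and $180\,\rho L_0\ln\rho\le R^2$. Then every learner, with any number of support vectors, succeeds with probability at most $1/e$ on some sequence.*

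**Remark 2.** Take $R^2=n\ln^2T$, $L_0=n$ and $\rho=\ln^2T$, with $1\le n\le\sqrt T$ and $T\to\infty$. These are the orders of magnitude in Theorem 2 of Zhang et al. Condition (2) holds, and for fixed $c\in(0,1/2)$,

$$B^*(n)=\frac n4\left(\frac{\ln T}{\ln\ln T}\right)^2,\qquad B^*(nT^c)\sim\frac{3cn}8\left(\frac{\ln T}{\ln\ln T}\right)^3.$$

The corresponding hard sequences have fewer than $T$ rounds. Theorems 4 and 5 also locate the best possible loss when $L_*\le n$. Any loss $\omega(n\ln^2T/\ln\ln T)$ is attainable, and no loss $o(n\ln^2T/\ln\ln T)$ is.

**Remark 3.** If $\ln T=o(R)$, part (b) also holds for learners that are told $T$, provided the hard sequence fits in $T$ rounds. Build that sequence for squared radius $R^2-\ln^2(2T)$, and pad each prefix used in Section 4.4 with copies of one new basis vector. Giving this vector margin $\ln(2T)$ adds at most $1/2$ to the comparator's loss, and (7) leaves room for that.

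## 4. Analysis

Fix $f_*\in\mathcal B$ with loss $L_*$. Define

$$z_t=-\mathrm{sgn}(\ell'_t)\,\kappa(\mathbf x_t,\cdot),\qquad r_t=\langle f_*,z_t-P_tz_t\rangle.$$

Thus $r_t$ is the part of the margin of $f_*$ that the current subspace misses, and $|r_t|\le R$. For an interval $I$ of rounds, let $A_I=\sum_{t\in I}a_t$. Let $\Lambda_I$ and $L_I$ be the losses of the learner and of $f_*$ on $I$. By **A2**, $A_I\le\Lambda_I$. By **A1**, block $j$ always has $A_I\le M_j+1$.

### 4.1. Three Lemmas

The first lemma shows that a large loss ratio forces a large average of $r_t$.

**Lemma 1.** *For every interval $I$ and every $s\ge0$,*

$$\Lambda_I+\Big(s-\frac\eta2\Big)A_I\le e^sL_I+\frac{2R^2}\eta+\sum_{t\in I}a_tr_t.$$

*Proof.* Since $P_tf_t=f_t$, we have $\langle f_*-f_t,P_tz_t\rangle=\langle f_*-f_t,z_t\rangle-r_t$. The update rule and $a_t^2\le a_t$ give

$$\|f_{t+1}-f_*\|^2\le\|f_t-f_*\|^2-2\eta a_t\big(\langle f_*-f_t,z_t\rangle-r_t\big)+\eta^2a_t.$$

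Summing over $I$ and using $\|f_t-f_*\|\le2R$, we get

$$\sum_{t\in I}a_t\langle f_*-f_t,z_t\rangle\le\frac{2R^2}\eta+\frac\eta2A_I+\sum_{t\in I}a_tr_t.$$

By **A2**, moving the second argument of $\ell$ by at most $s$ multiplies the loss by at most $e^s$. Together with convexity, this gives

$$e^s\ell(y_t,f_*(\mathbf x_t))\ge\ell\big(y_t,f_*(\mathbf x_t)+s\,\mathrm{sgn}(\ell'_t)\big)\ge\ell(y_t,f_t(\mathbf x_t))+sa_t-a_t\langle f_*-f_t,z_t\rangle.$$

Sum this over $I$ and combine it with the previous inequality. ∎

The second lemma shows that sampling limits how often $r_t$ can be large. For $w>0$, put

$$h_t=\max_{0\le v\le w}\Big(vr_t-\frac{v^2}2\Big).$$

Then

$$0\le h_t\le\min\{r_t^2/2,\ wR\},\qquad r_t\le\frac w2+\frac{h_t}w.\tag{3}$$

**Lemma 2.** *Let $\varepsilon>0$ and $2w\ln(1/\delta)<\varepsilon^2R$. With probability at least $1-2\delta$,*

$$\sum_tp_th_t<(1+\varepsilon)^2\frac{R^2}2\tag{4}$$

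*and*

$$\sum_tZ_t\le(1+\varepsilon)\Big(\sum_tp_t+\frac1\varepsilon\ln\frac1\delta\Big).\tag{5}$$

*Proof.* If $Z_t=1$, then $z_t-P_tz_t$ is orthogonal to the range of $P_t$ and lies in the range of every later projection. These vectors are therefore mutually orthogonal, and they have norm at most one. Bessel's inequality gives $\sum_tZ_tr_t^2\le R^2$, so $\sum_tZ_th_t\le R^2/2$.

The sequence and $f_*$ are fixed, so $p_t$ and $h_t$ are determined by $Z_1,\ldots,Z_{t-1}$. Let $\lambda=\varepsilon/(wR)$, so that $\lambda h_t\le\varepsilon$. From $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we obtain

$$\mathrm E\big[e^{-\lambda Z_th_t}\mid Z_1,\ldots,Z_{t-1}\big]\le\exp\Big(-\frac{\lambda p_th_t}{1+\varepsilon}\Big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta$,

$$\sum_tp_th_t\le(1+\varepsilon)\Big(\frac{R^2}2+\frac{wR}\varepsilon\ln\frac1\delta\Big),$$

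which implies (4).

For (5), take $\lambda=\varepsilon/(1+\varepsilon)$. Then $e^\lambda-1\le\varepsilon$, so $\exp(\lambda\sum_tZ_t-\varepsilon\sum_tp_t)$ has expectation at most one. Apply Markov's inequality again. ∎

**Lemma 3.**

*(i) $U$ is continuous on $[0,\infty)$, and $\max\{1,3y\}\le U(y)\le3y+3$. On $[0,1]$, $U(y)=e^y(\cos y+\sin y)$.*

*(ii) $1/m\le u_j\le1$ for all $j\ge0$.*

*(iii) $U_m(J)\le U(J/m)$, and the ratio of the two sides tends to one as $m\to\infty$, uniformly in $J\ge0$.*

*Proof.* (i) Let $\sigma_k=\xi_1+\cdots+\xi_k$. Then $U(y)$ is the expectation of the first $k$ with $\sigma_k>y$. Since $\mathrm E[\xi_1]=1/3$ and $\xi_1\le1$, Wald's identity gives the bounds. Continuity follows by dominated convergence. For $y\le1$, conditioning on $\xi_1$ gives

$$U(y)=1+\int_0^y2(1-y+x)U(x)\,dx.$$

Hence $U''=2U'-2U$, $U(0)=1$ and $U'(0)=2$, which yields the formula.

(ii) Let $q_i=\Pr(\lceil m\xi_1\rceil>i)=(1-i/m)^2$ for $0\le i\le m$. Then $q_i-q_{i+1}\ge q_i/m$ for $i<m$. For $j\ge1$, identity (1) gives

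$$u_j=\sum_{i=0}^{m-1}(q_i-q_{i+1})u_{j-1-i}\ge\frac1m\sum_{i=0}^{m-1}q_iu_{j-1-i}=\frac1m.$$

(iii) Put $y=J/m$. Since $m\xi_i\le\lceil m\xi_i\rceil\le m\xi_i+1$,

$$\sum_{k\ge0}\Pr(\sigma_k\le y-k/m)\le U_m(J)\le U(y).$$

Fix $y_0$. For $k\ge1$ the density of $\sigma_k$ is at most $2$. So for $y\le y_0$, the difference $U(y)-U_m(J)$ is at most $\sum_k\min\{2k/m,\Pr(\sigma_k\le y_0)\}$, which tends to zero. For $y>y_0$, Wald's identity gives $U_m(J)\ge J/(m/3+1)$. The ratio is then at least $y_0/[(y_0+1)(1+3/m)]$. Let $m\to\infty$ and then $y_0\to\infty$. ∎

### 4.2. Bounds for a Constant Ratio

We prove Theorem 1. Work on the event of Lemma 2 with $w=\gamma/2$ and $\varepsilon=1$. Let $J$ be the block containing round $T$.

If $J\ge1$, block $J-1$ is complete, so $\Lambda_T\ge Me^{J-1}$. In all cases, $e^J\le1+e\Lambda_T/M$. Since $a_t\le e^Jp_t$, (3) and (4) give

$$\sum_ta_tr_t\le\frac\gamma4\Lambda_T+\frac{4R^2}\gamma e^J\le\frac{3\gamma}4\Lambda_T+\frac{4R^2}\gamma.$$

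Lemma 1 with $s=0$ now gives $\Lambda_T\le L_*+\gamma\Lambda_T+8R^2/\gamma$, which is the loss bound.

For the count, $\sum_tp_t\le\sum_{j\le J}e^{-j}(M_j+1)\le(J+1)M+2$, and $J+1\le2+\ln(1+\Lambda_T/M)$. Substitute these in (5). ∎

### 4.3. Bounds for a Large Ratio

We prove Theorem 2. Its hypotheses imply $R>m$ and $M\ge4R^2/\eta^2\ge K\ge1$. In particular, the inputs are valid and $2R^2/\eta\le\eta M/2$. Work on the event of Lemma 2 with $w=m$.

Let $J$ be the least nonnegative integer with $M_J\ge e^{m+\eta}L$. For $j=\lfloor\ln(L/L_0)\rfloor$ we have $M_j\ge\rho L/(2em)\ge e^{m+\eta}L$. Hence $J\le\ln(L/L_0)$.

**Block $J$ is never completed.** Suppose that it is. Take $0\le i\le\min\{J,m-1\}$, let $I$ be block $j=J-i$, and put $v=m-i$. With $s=v+\eta$ we have

$$e^sL_I\le M_j\le A_I\le\Lambda_I,\qquad\frac{2R^2}\eta\le\frac\eta2A_I.$$

Lemma 1 therefore gives $\sum_{t\in I}a_tr_t\ge vA_I$. Since $h_t\ge vr_t-v^2/2$,

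$$\sum_{t\in I}p_th_t\ge\frac{K_j}{M_j}\cdot\frac{v^2A_I}2\ge\frac{(m-i)^2K_{J-i}}2.\tag{6}$$

Summing over $i$ and using (1), we get $\sum_tp_th_t\ge Km^2/2=(1+\varepsilon)^2R^2/2$. This contradicts (4).

**The number of support vectors.** Only blocks $0,\ldots,J$ occur, so

$$\sum_tp_t\le\sum_{j\le J}K_j\Big(1+\frac1{M_j}\Big)\le KU_m(J)+2.$$

Also $\varepsilon^{-1}\ln(1/\delta)<\varepsilon R/(2m)\le\varepsilon K$. By (5), $B_T\le(1+\varepsilon)^2KU_m(J)+4$. Lemma 3(iii) gives the stated bound.

**The loss.** Apply Lemma 1 to the whole run with $s=\eta/2$. Each of $e^{\eta/2}L_*$ and $2R^2/\eta$ is at most $mM_J/2$. Let $\underline u=\min_{0\le j\le J}u_j$, so that $a_t\le p_tM_J/(K\underline u)$. By (3) and (4),

$$\Lambda_T\le mM_J+\frac m2\sum_ta_t+\frac{mM_J}{2\underline u}.$$

If $J=0$, then $\underline u=1$ and $\sum_ta_t\le M$. Thus $\Lambda_T\le2mM=\rho L_0$.

If $J\ge1$, then $\underline u\ge1/m$ and $\sum_ta_t\le M_J+2\sum_{j<J}M_j\le3M_J$. Minimality of $J$ gives $M_J\le e^{m+\eta+1}L$. Thus

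$$\Lambda_T\le3m^2M_J\le9m^2e^{m+\eta}L\le\rho L.\qquad∎$$

### 4.4. The Lower Bound

We prove Theorem 3. Within this subsection, put

$$K=\frac{R^2}{m^2}-1,\qquad J=\lfloor\ln(L/L_0)\rfloor,\qquad T_j=\frac{L_0e^{m+j}}{4(m+2)},$$

$$N_j=\lfloor KU_m(j)\rfloor-\lfloor KU_m(j-1)\rfloor.$$

The hypotheses give $T_0\ge3\rho L_0/(2\varepsilon)$ and $N_j\le K+1\le\rho L_0\le T_j$.

The sequence consists of segments $0,\ldots,J$. Segment $j$ contains $N_j$ new standard basis vectors, each repeated $\lceil T_j/N_j\rceil$ times with label $+1$. It is empty if $N_j=0$. Its length is at most $2T_j$, and $\sum_{j\le J}N_j=N$.

**Every prefix has a good comparator.** For the prefix ending with segment $j$, define $g_j$ as follows. For $0\le i<m$, it has coordinate $m-i$ on each vector of segment $j-i$. All other coordinates are zero.

By telescoping, for each $k\ge0$,

$$\sum_{i=0}^kN_{j-i}\le K\sum_{i=0}^ku_{j-i}+1.$$

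Multiply by $2(m-k)-1$ and sum over $0\le k<m$. Using (1), we obtain

$$\|g_j\|^2=\sum_{i=0}^{m-1}(m-i)^2N_{j-i}\le Km^2+m^2=R^2.$$

Since $\ln(1+e^{-z})\le e^{-z}$, the loss of $g_j$ on the prefix is at most

$$\sum_{i=0}^{m-1}2T_je^{-i}e^{-(m-i)}+\sum_{i\ge m}2T_je^{-i}\le2(m+2)T_je^{-m}=\frac{L_0e^j}2.\tag{7}$$

In particular, the whole sequence has $L_*\le L$.

**The learner must use almost every vector.** The learner is not told where the sequence ends, so its guarantee applies to each prefix. By (7), with probability at least $1-\delta$ its loss through segment $j$ is at most $\rho L_0e^j$.

A basis vector that is never a support vector always receives prediction zero. If it belongs to segment $j$, it costs at least $(T_j/N_j)\ln2$. On the event above, the fraction of such vectors in a nonempty segment $j$ is therefore at most

$$\frac{\rho L_0e^j}{T_j\ln2}\le6(m+2)\rho e^{-m}\le\varepsilon.$$

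So segment $j$ contributes at least $(1-\delta)(1-\varepsilon)N_j$ to $\mathrm E[B_T]$. Sum over $j$. ∎

### 4.5. Matching the Bounds

We prove Theorem 4. By Lemma 3(i), $U(y')/U(y)\to1$ uniformly whenever $y,y'\ge0$ and $|y'-y|=o(1+y)$.

**(a)** Fix $\varepsilon\in(0,1]$. Let $m$ be the largest integer with $9m^2e^{(1+\varepsilon)m}\le\rho$, and put $\delta=\exp(-\varepsilon^2R/(3m))$. Under (2), $m\sim\mu/(1+\varepsilon)$ and $\delta\to0$, and the hypotheses of Theorem 2 eventually hold. Letting $\varepsilon\to0$ sufficiently slowly proves (a).

**(b)** Take $\varepsilon=1/\mu$ and the least positive integer $m$ with $6(m+2)\rho\le\varepsilon e^m$. Then $m\sim\mu$, and the hypotheses of Theorem 3 eventually hold. By Lemma 3(iii), $N\sim B^*(L)$ uniformly in $L$. On the hard sequence, $N-B_T$ is nonnegative and has expectation $o(N)$. Markov's inequality proves (b).

**(c), upper bound.** Take $\varepsilon,m,\delta$ as in (a), and $\eta,M,K,J$ as in Section 4.3. Modify Algorithm 1 in three ways:

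- use $K_j=K$ for every $j$;
- reset $S=\emptyset$ and $f=0$ at the start of each block;
- refuse insertions once $|S|=\lceil(1+\varepsilon)^2K\rceil+4$.

Lemma 1 still holds within each block.

Let $k=\lceil\ln(R/m)\rceil$, and call block $j$ *recent* if $J-k\le j\le J$. Condition on the start of a recent block, and apply Lemma 2 with $w=m$ to that block alone, run without the cap. Since $\sum p_t\le K+1$ there, (5) shows that the cap refuses nothing. So (4) holds in every recent block, except with probability at most $2(k+1)\delta=o(1)$. On this event block $J$ is never completed, because (6) with $i=0$ would contradict (4).

If $J=0$, the loss bound of Section 4.3 applies unchanged. Suppose $J\ge1$. In a recent block, (3) and (4) give $\sum a_tr_t\le\frac32mM_j$. In an earlier block, $\sum a_tr_t\le2RM_j\le2mM_{j+k}$. Sum Lemma 1 with $s=\eta/2$ over the blocks, using $2R^2/\eta\le mM_j/2$. For $m\ge3$,

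$$\Lambda_T\le\frac{mM_J}2+4m\sum_{j\le J}M_j\le7mM_J\le3m^2M_J\le\rho\max\{L_*,L_0\}.$$

Finally, let $\varepsilon\to0$ slowly.

**(c), lower bound.** Fix $\varepsilon\in(0,1/2)$. Take the least positive integer $m$ with $6(m+2)\rho\le\varepsilon e^m$, so that $m\sim\mu$, and take $T_0$ as in Section 4.4. Draw $\lceil T_0\rceil$ instances independently and uniformly from $d=\lfloor R^2/m^2\rfloor$ basis vectors, all labeled $+1$. The vector with coordinate $m$ on each of them shows that $L_*\le L_0$.

Suppose that every $f_t$ has at most $(1-2\varepsilon)d$ support vectors. Given the past, each round then costs $\ln2$ with probability at least $2\varepsilon$. The number of such rounds dominates a binomial variable with mean at least $2\varepsilon T_0\ge3\rho L_0\to\infty$. Since $3\ln2>1$, the learner fails with probability tending to one. By averaging, it does so on some fixed sequence. As $\varepsilon$ is arbitrary, (c) follows. ∎

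### 4.6. When No Learner Succeeds

We prove Theorem 5. Let $\mu=\ln\rho$, $q=\lceil\rho\rceil$ and $d=\lceil(\rho L_0+1)/\mu\rceil$. Then $q\le2\rho$. Since $1+\mu\le\rho L_0$, also $d\le2\rho L_0/\mu$.

Present $\mathbf x_t=(\mathbf e_0+\mathbf e_t)/\sqrt2$ for $t=1,\ldots,dq$, where the $\mathbf e_i$ are orthonormal. Split the rounds into $d$ groups of size $q$. Call a labeling *admissible* if each group has exactly one label $+1$. For any admissible labeling, the vector

$$3\sqrt2\,\mu\Big(-\mathbf e_0+2\sum_{t:\,y_t=1}\mathbf e_t\Big)$$

has margin $3\mu$ on every example. Its squared norm is $18\mu^2(1+4d)\le180\mu\rho L_0\le R^2$. Its loss is at most $dq\rho^{-3}\le L_0$. Success therefore requires $\Lambda_T\le\rho L_0$.

Fix the learner's random choices. For the logit loss, $e^{-\Lambda_T}$ is a probability distribution over labelings. So at most $e^{\rho L_0}$ labelings have $\Lambda_T\le\rho L_0$. There are $q^d\ge e^{\rho L_0+1}$ admissible labelings. Averaging over the random choices, one of them has success probability at most $1/e$. ∎

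## 5. Conclusion

For the logit loss and sequences fixed in advance, we found the worst-case number of support vectors that an online learner needs to stay within a given factor of the best loss. The answer is tight in order for a constant factor, and exact to leading order in regime (2). Sampling by the derivative attains it when combined with a projection step and a renewal schedule. In that regime, deletion reduces the size of each classifier but cannot improve the leading term of the worst-case total.

We did not determine the leading constant for a fixed ratio. Lemma 2 requires a comparator that does not depend on the samples, so the sharp constant against an adaptive adversary also remains open.
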